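\documentclass[12pt,a4paper]{amsart}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title[Sharp rates with unbounded learning rates]{Sharp rates for Backtracking Gradient Descent with unbounded learning rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
Truong proved that Backtracking Gradient Descent (GD) keeps its convergence guarantee for $C^1$ functions on $\mathbb{R}^k$ when the learning rates are unbounded, and suggested that such learning rates may improve convergence. His theorem gives no rate. At a critical point with \L ojasiewicz exponent $\theta>1/2$, the classical bound on the number of steps needed to reach accuracy $\varepsilon$ is $O(\varepsilon^{1-2\theta})$.

We prove his theorem under a weaker assumption on the learning rates, and use the extra freedom to lower this exponent. A single explicit rule, which knows no constant of $f$ and satisfies Armijo's condition at every step, needs only $\max\{1,\varepsilon^{1-3\theta/2}\}$ steps, up to logarithms, when the Hessian is locally Lipschitz. This is the exponent of cubic regularised Newton's method. We also treat H\"older Hessians, and obtain smaller exponents at minima of $C^4$ functions. The exponents for H\"older and Lipschitz Hessians, and for $C^4$ functions which are convex in suitable coordinates, are best possible among all Armijo rules which reach large learning rates by successive enlargement. The discrete rule in Truong's paper does not improve on the classical exponent.
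\end{abstract}
\maketitle

This note strengthens the main theorem of Truong's paper \cite{truong}, which in turn extends a theorem of Truong and Nguyen \cite{truong-nguyen}. We keep their notation where possible.

Let $f:\mathbb{R}^k\rightarrow\mathbb{R}$ be a $C^1$ function to be minimised, and fix $0<\alpha,\beta<1$ and $\delta_0>0$. A number $\delta>0$ satisfies Armijo's condition \cite{armijo} at $x$ if
\[
f(x-\delta\nabla f(x))\leq f(x)-\alpha\delta|\nabla f(x)|^2 .
\]
An \emph{Armijo sequence} is a sequence $x_{n+1}=x_n-\delta_ng_n$ ($n\geq1$), where $g_n=\nabla f(x_n)$ and $\delta_n$ satisfies this condition at $x_n$. We assume $g_n\neq0$ for all $n$, since otherwise the sequence stops at a critical point. Put $\Gamma=\{\beta^i\delta_0:i\in\mathbb{Z}\}$. Backtracking GD takes $\delta_n=\delta(x_n)$, where $\delta(x)$ is the largest element of $\Gamma\cap(0,\delta_0]$ satisfying Armijo's condition at $x$. The Unbounded Backtracking GD of \cite{truong} allows $\delta(x_n)\leq\delta_n\leq h(|g_n|)$, where $h$ is a positive function with $th(t)\rightarrow0$ as $t\rightarrow0$.

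What is gained by unboundedness is not determined in \cite{truong}. If the limit is a non-degenerate critical point, the learning rates stay bounded anyway \cite{truong-nguyen2}. Degeneracy at a critical point $z$ is usually measured by the \L ojasiewicz inequality
\begin{equation}\label{Loj}
|\nabla f(x)|\geq c|f(x)-f(z)|^\theta\quad\text{for $x$ near $z$},
\end{equation}
where $c>0$ and $1/2\leq\theta<1$. It holds for some $\theta$ whenever $f$ is real analytic \cite{lojasiewicz}. For $\theta>1/2$ and locally Lipschitz gradient, the classical analysis \cite{ama, attouch-bolte, schneider-uschmajew} gives $f(x_n)-f(z)\leq\varepsilon$ after $O(\varepsilon^{1-2\theta})$ steps.

Enlarging the learning rate at every opportunity does not improve this exponent (Theorem \ref{TheoremGreedy}). A long step has to be prepared by shorter ones, which remove the components of the gradient in the strongly curved directions. We arrange this by imposing a fixed sequence of ceilings $t_n\in\Gamma\cup\{\infty\}$.

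{\bf The ceilings.} Let $m\geq2$ and $q\geq1$ be integers, and let $\operatorname{ord}(p)$ be the largest $j$ such that $m^j$ divides $p$. For $\tau=(\tau_1,\ldots,\tau_{q+1})$, let $W_m(\tau)$ be the list of length $m^q$ whose $p$-th entry is $\tau_{\operatorname{ord}(p)+1}$. For $m=3$ and $q=2$ it reads
\[
\tau_1,\tau_1,\tau_2,\tau_1,\tau_1,\tau_2,\tau_1,\tau_1,\tau_3 .
\]
This is the big-step-little-step pattern of Kelner et al.\ \cite{bsls}. Let $E_{m,q}$ be the concatenation, in any fixed order, of the lists $W_m(\tau)$ for all $\tau$ with entries in $\{\beta^i\delta_0:|i|\leq m\}$. Put
\[
P_{m,q}=2^qm^2\cdot\operatorname{length}(E_{m,q})\leq 6^{q+1}m^{2q+3}.
\]
The sequence $\{t_n\}$ is written in rounds $j=1,2,\ldots$. Round $j$ consists of the symbol $\infty$, followed by one copy of each of the finitely many $E_{m,q}$ for which $P_{m,q}$ divides $j$. Since $\sum_{m,q}2^{-q}m^{-2}<1$, the first $j$ rounds have at most $2j$ entries. Hence, for all $m,q,J$:
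\begin{equation}\label{Frequency}
\text{the first $2JP_{m,q}$ ceilings contain $J$ disjoint copies of $E_{m,q}$.}
\end{equation}

{\bf Multiscale Backtracking GD.} Fix $h$ with $h(t)\geq\max\{\delta_0,t^{-2/3}\}$ and $th(t)\rightarrow0$ as $t\rightarrow0$; equality is a valid choice. At step $n$, first try $\delta=\min\{\delta_0,t_n\}$. If it fails Armijo's condition, multiply it by $\beta$ until the condition holds. If it passes, replace $\delta$ by $\delta/\beta$ for as long as $\delta/\beta$ satisfies Armijo's condition and $\delta/\beta\leq\min\{t_n,h(|g_n|)\}$. The outcome is $\delta_n$.

When $t_n=\infty$, this is a step of the discrete construction in \cite{truong}. In all cases $\delta_n\in\Gamma$, $\delta_n\leq\min\{t_n,h(|g_n|)\}$, and
\begin{equation}\label{Maximal}
\text{if $\delta_n<t_n$, then $\delta_n/\beta$ fails Armijo's condition or exceeds $h(|g_n|)$.}
\end{equation}

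Here is the main result. Parts 1)--4) are proved in \cite{truong} under the assumption that $\delta_n\geq\delta(x_n)$ for every $n$. For $0<\nu\leq1$, we say that $f$ is $C^{2,\nu}$ if it is $C^2$ and its Hessian is locally H\"older of exponent $\nu$. We write $t_+=\max\{t,0\}$.

\begin{theorem}\label{TheoremMain}
Let $f$ be $C^1$, and let $h$ be a positive function with $th(t)\rightarrow0$ as $t\rightarrow0$. Let $\{x_n\}$ be an Armijo sequence with $\delta_n\leq h(|g_n|)$ for all $n$, and $\delta_n\geq\delta(x_n)$ for infinitely many $n$. Let $B$ be its set of cluster points. Then:

1) $\nabla f$ vanishes on $B$.

2) If $f(x_n)$ is bounded below, then $|x_{n+1}-x_n|\rightarrow0$.

3) If the critical set of $f$ is at most countable, then $x_n$ tends to a critical point or $|x_n|\rightarrow\infty$.

4) If $B$ meets a bounded connected component $A$ of the critical set, then $B$ is a connected subset of $A$.

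Multiscale Backtracking GD satisfies these assumptions. For it the following also hold, for every initial point and all $0<\varepsilon<1/2$, with $C$ independent of $\varepsilon$ and $n$.

5) If $f$ is $C^{2,\nu}$ and $\{x_n\}$ is bounded, then $|g_n|\leq\varepsilon$ for some
\[
n\leq C\varepsilon^{-(2+\nu)/(1+\nu)}\log^{3k+3}(1/\varepsilon).
\]

6) If \eqref{Loj} holds at some $z\in B$, then $x_n\rightarrow z$ and $|x_n-z|\leq C(f(x_n)-f(z))^{1-\theta}$. Moreover,
\[
f(x_n)-f(z)\leq\varepsilon\quad\text{for all }n\geq C\varepsilon^{-\gamma}\log^{3d+7}(1/\varepsilon),
\]
where $d=\dim\ker\nabla^2f(z)$, in each of the following cases:

\quad a) $f$ is $C^{2,\nu}$ near $z$, and $\gamma=\left(\frac{2+\nu}{1+\nu}\theta-1\right)_+$.

\quad b) $f$ is $C^4$ near $z$, the point $z$ is a local minimum, and $\gamma=\frac38(4\theta-3)_+$.

\quad c) $f$ is $C^4$ near $z$, there is $L$ with $f(y)\geq f(x)-L|\nabla f(x)||y-x|$ for all $x,y$ near $z$, and $\gamma=\frac13(4\theta-3)_+$.
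\end{theorem}

\begin{proof}[Proof of 1)--4)]
Armijo's condition can be written as
\begin{equation}\label{Descent}
f(x_n)-f(x_{n+1})\geq\alpha\delta_n|g_n|^2=\alpha|g_n||x_{n+1}-x_n|.
\end{equation}
In particular, if $z\in B$ then $f(x_n)$ decreases to $f(z)$.

1) Suppose $z\in B$ is not critical, and take a closed ball $K$ centred at $z$ on which $\nabla f\neq0$. By \eqref{Descent}, the steps which start in $K$ have finite total length. The sequence comes arbitrarily close to $z$ at arbitrarily late times, so it eventually stays in $K$. Then \eqref{Descent} gives $\delta_n\rightarrow0$. But $\nabla f$ is uniformly continuous near $K$, so all sufficiently small $\delta$ satisfy Armijo's condition throughout $K$. Thus $\inf_K\delta(x)>0$, contradicting $\delta_n\geq\delta(x_n)$ for infinitely many $n$.

2) We argue as in \cite{truong}. For each $\eta>0$, separating the cases $|g_n|\leq\eta$ and $|g_n|>\eta$ gives
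\[
|x_{n+1}-x_n|\leq\sup_{0<t\leq\eta}th(t)+\frac{f(x_n)-f(x_{n+1})}{\alpha\eta}.
\]
Let $n\rightarrow\infty$ and then $\eta\rightarrow0$.

4) A compact component of a locally compact Hausdorff space lies in a compact open subset (\v{S}ura-Bura's theorem). Applying this to the critical set, we get a bounded open set $U\supset A$ with no critical point on $\partial U$. The sequence is in $U$ infinitely often. If it were also outside $U$ infinitely often, 2) would give a cluster point on $\partial U$, contrary to 1). So the sequence is bounded. The cluster set of a bounded sequence with steps tending to $0$ is connected (Ostrowski's theorem). By 1), it therefore lies in $A$.

3) If $|x_n|\not\rightarrow\infty$, pick $z\in B$ and apply 4) to the component $A=\{z\}$.

Finally, Multiscale Backtracking GD has $\delta_n\geq\delta(x_n)$ whenever $t_n=\infty$, so it satisfies the assumptions.
\end{proof}

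For 5) and 6) we need two lemmas. The first says that one copy of $E_{m,q}$ achieves, up to a factor of order $m^q$, the decrease expected from a single step of length $r$. Write $H_x=\nabla^2f(x)$.

\begin{lemma}\label{LemmaBlock}
For each $M\geq1$ there are $c_1,C_1>0$, depending only on $k,M,\alpha,\beta,\delta_0$, with the following property. In a run of Multiscale Backtracking GD, let a copy of $E_{m,q}$ occupy the indices $I=\{n_1,\ldots,n_2-1\}$. Let $G=\min_{n\in I}|g_n|$ be attained at the iterate $a$. Assume $G\leq1/2$, let $G\leq r\leq G^{1/3}$, and put $\mu=G/r$ and $\rho=G/r^2$. Assume that $f$ is $C^2$ near $\Omega=\{x:|x-a|\leq r\}$, and that:

i) $|\nabla f(x)|\leq M$ and $\|H_x\|\leq M$ on $\Omega$.

ii) The positive eigenvalues of $H_a$ lie in a union of $q$ intervals of the form $[b/M,b]$.

iii) The formula $N(v)^2=H_a[v,v]+M\rho^2|v|^2$ defines a norm with $N(v)\geq\rho|v|$, and for $x,x+w\in\Omega$ and all $u,v$,
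\[
|(H_{x+w}-H_x)[u,v]|\leq\tfrac14\mu|u||v|+M\{w,u,v\},
\]
where $\{w,u,v\}=N(w)|u||v|+|w|N(u)|v|+|w||u|N(v)$.

If $m\geq C_1\log(1/G)$, then $f(x_{n_1})-f(x_{n_2})\geq c_1m^{-q}Gr$.
\end{lemma}

\begin{proof}
We will use repeatedly that
\[
G=\mu r,\qquad\mu=\rho r,\qquad r\leq\sqrt\mu\leq\rho,\qquad G^{2/3}\leq\mu\leq1 .
\]
In this proof $C$ denotes constants depending only on $k,M,\alpha,\beta,\delta_0$, and $\sigma\in(0,\beta/2)$ is chosen small in terms of the same data. Suppose that $f(x_{n_1})-f(x_{n_2})<\alpha\sigma m^{-q}Gr$. By \eqref{Descent},
\begin{equation}\label{Short}
\sum_{n\in I}\delta_n|g_n|^2\leq\sigma m^{-q}\mu r^2,\qquad\sum_{n\in I}|x_{n+1}-x_n|\leq\sigma r .
\end{equation}
We will find a step which violates the second inequality. This proves the lemma with $c_1=\alpha\sigma$.

Integrating iii) gives, for $x,x+w\in\Omega$ and $|e|=1$,
\begin{gather}
\left|f(x+w)-f(x)-\langle\nabla f(x),w\rangle-\tfrac12H_x[w,w]\right|\leq\left(\tfrac{\mu}{8}+\tfrac M2N(w)\right)|w|^2,\label{T1}\\
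|\langle\nabla f(x+w)-\nabla f(x)-H_xw,e\rangle|\leq\left(\tfrac\mu4+MN(w)\right)|w|+\tfrac M2N(e)|w|^2.\label{T2}
\end{gather}

\emph{Step 1: the large eigenvalues change little during $I$.} Let $n\in I$ and $w=x_n-a$, so that $|w|\leq\sigma r$. Both $f(x_n)-f(a)$ and $|\langle\nabla f(a),w\rangle|$ are at most $\sigma\mu r^2$. Hence \eqref{T1} gives $H_a[w,w]\leq5\sigma\mu r^2+M\sigma^2r^2N(w)$. It follows that $N(w)^2\leq C\sigma\mu^2+M\sigma^2\mu N(w)$, and so
\begin{equation}\label{Ellipsoid}
N(x_n-a)\leq C\sqrt\sigma\,\mu .
\end{equation}

For a unit vector $v$, put $Q_x(v)=\max\{H_x[v,v],\mu\}$. Then $rN(v)\leq r\sqrt{Q_a(v)}+\sqrt M\mu\leq CQ_a(v)$. By iii) and \eqref{Ellipsoid}, $|(H_{x_n}-H_a)[v,v]|\leq(\frac14+C\sqrt\sigma)Q_a(v)$. For small $\sigma$ we obtain
\begin{equation}\label{Compare}
\tfrac12Q_a(v)\leq Q_{x_n}(v)\leq\tfrac32Q_a(v),\qquad N(v)^2\leq2Q_{x_n}(v)+M\rho^2 .
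\end{equation}

Let $\lambda_1(x)\geq\ldots\geq\lambda_k(x)$ be the eigenvalues of $H_x$. By the min-max principle, the first comparison in \eqref{Compare} also holds between $\max\{\lambda_i(a),\mu\}$ and $\max\{\lambda_i(x_n),\mu\}$. Call $i$ \emph{stiff} if $\lambda_i(a)>2\mu$. For stiff $i$ we have $\mu<\frac12\lambda_i(a)\leq\lambda_i(x_n)\leq\frac32\lambda_i(a)$. For all other $i$ we have $\lambda_i(x_n)\leq3\mu$.

\emph{Step 2: choice of $\tau$.} By i) and ii), there are $M\geq b_1\geq\ldots\geq b_q\geq b_{q+1}=\mu$ such that each stiff $i$ has a level $l(i)\leq q$ with $b_{l(i)}/M\leq\lambda_i(a)\leq b_{l(i)}$. Put $\kappa=(1-\alpha)/4$, and let $\tau_j$ be the element of $\Gamma$ in $(\beta\kappa/b_j,\kappa/b_j]$. Then $\tau_1\leq\ldots\leq\tau_{q+1}\leq\kappa/\mu$. With $c_0=\beta\kappa/(2M)$,
\begin{equation}\label{Level}
c_0\leq\tau_{l(i)}\lambda_i(x_n)\leq\tfrac32\kappa<1\qquad(i\text{ stiff},\ n\in I).
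\end{equation}
All $\tau_j$ lie between $\beta\kappa/M$ and $G^{-2/3}$. So if $C_1$ is large, $W_m(\tau)$ is one of the lists making up $E_{m,q}$.

We prove by induction along this list that $\delta_n=t_n$ at each of its indices. Let $n$ be the index in position $p$, and assume the assertion for the earlier positions. Write $H=H_{x_n}$ and $\lambda_i=\lambda_i(x_n)$, and let $e_i$ be corresponding orthonormal eigenvectors.

\emph{Step 3: the preceding steps have aligned the gradient.} We claim that
\begin{equation}\label{Aligned}
\lambda_i\langle g_n,e_i\rangle^2\leq\mu G^2/k\qquad\text{if $i$ is stiff and $l(i)\leq\operatorname{ord}(p)$.}
\end{equation}
Put $l=l(i)$, $n'=n-m^l+1$ and $\xi=\sqrt{\mu/\lambda_i}\leq1$. Since $m^l$ divides $p$, the indices $n',\ldots,n-1$ belong to the list. By the induction hypothesis their learning rates are at most $\tau_l$, and at least $m-1$ of them equal $\tau_l$.

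For $n'\leq j\leq n$ let $w_j=x_j-x_n$. The Cauchy--Schwarz inequality, \eqref{Short} and \eqref{Level} give
\[
|w_j|^2\leq m^q\tau_l\cdot\sigma m^{-q}\mu r^2\leq\sigma r^2\xi^2 .
\]
Also $N(w_j)\leq C\mu$ by \eqref{Ellipsoid}, and $\xi N(e_i)\leq C(\sqrt\mu+\rho)\leq C\rho$ by \eqref{Compare}. So by \eqref{T2}, the errors $R_j=\langle g_j-g_n-Hw_j,e_i\rangle$ satisfy
\[
R:=\max_j|R_j|\leq C\sqrt\sigma\,\mu r\xi+C\sigma\rho r^2\xi\leq C\sqrt\sigma\,G\xi .
\]
The numbers $y_j=\langle g_n+Hw_j,e_i\rangle=\langle g_j,e_i\rangle-R_j$ obey
\[
y_{j+1}=(1-\delta_j\lambda_i)y_j-\delta_j\lambda_iR_j\qquad(n'\leq j<n).
\]
As $0<\delta_j\lambda_i<1$, this gives $|y_{j+1}|-R\leq(1-\delta_j\lambda_i)(|y_j|-R)$. Since $|y_{n'}|-R\leq M$, we obtain
\[
|\langle g_n,e_i\rangle|=|y_n|\leq C\sqrt\sigma\,G\xi+M(1-c_0)^{m-1}.
\]
Now $G\xi\geq G^{4/3}/\sqrt M$. So the right side is at most $G\xi/\sqrt k$ if $\sigma$ is small and $C_1$ is large. This is \eqref{Aligned}.

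\emph{Step 4: the ceiling is reached.} Each $i$ not covered by \eqref{Aligned} satisfies $t_n\lambda_i\leq3\kappa$. Indeed, either $i$ is stiff and $t_n\leq\tau_{l(i)}$, or $\lambda_i\leq3\mu$ and $t_n\leq\kappa/\mu$. Therefore
\[
t_nH[g_n,g_n]\leq3\kappa|g_n|^2+t_n\mu G^2\leq4\kappa|g_n|^2 .
\]
Suppose $\delta_n<t_n$. Put $\delta=\delta_n/\beta\leq t_n$ and $s=-\delta g_n$. By \eqref{Short}, $|s|\leq\sigma r/\beta$. Hence $x_n+s\in\Omega$. Also $|s|\leq r\leq|g_n|^{1/3}$, so $\delta\leq h(|g_n|)$.

We have $H[s,s]\leq4\kappa|s|^2/\delta$ and $\mu\delta\leq\kappa$. Thus \eqref{Compare} gives $N(s)^2\leq(2/\delta+M\rho^2)|s|^2$, and
\[
\delta N(s)\leq C(\sqrt\delta+\rho\delta)|s|\leq C\sigma\left(\frac r{\sqrt\mu}+\frac{\rho r}\mu\right)\leq C\sigma .
\]
Since $|s|^2/\delta=\delta|g_n|^2$, inequality \eqref{T1} yields, for small $\sigma$,
\[
f(x_n+s)-f(x_n)\leq\left(-1+2\kappa+\tfrac18\kappa+C\sigma\right)\delta|g_n|^2\leq-\alpha\delta|g_n|^2 .
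\]
This contradicts \eqref{Maximal}. So $\delta_n=t_n$, and the induction is complete.

The last step of the list therefore has length at least $\tau_{q+1}G>\beta\kappa r$. For $\sigma\leq\beta\kappa$ this contradicts \eqref{Short}.
\end{proof}

The second lemma tells how large $r$ may be taken. Its part B) bounds third derivatives by second ones, using a lower bound on $f$. This device is familiar from Fefferman and Phong \cite{fefferman-phong} and, for convex functions, from Nesterov \cite{nesterov}.

\begin{lemma}\label{LemmaRadius}
Let $L\geq1$, $0<R\leq1$, $D=\{x:|x-a|\leq R\}$ and $G=|\nabla f(a)|\in(0,1)$. In each of the cases below $G\leq r\leq G^{1/3}$, and condition iii) of Lemma \ref{LemmaBlock} holds for all $M\geq M_0$, where $M_0$ depends only on $k,L,R$ (and $\nu$).

A) On $D$ we have $\|H_x\|\leq L$ and $\|H_x-H_y\|\leq L|x-y|^\nu$, and $r=G^{1/(1+\nu)}\leq R$.

B) On $D$ the function $f$ is $C^4$, with third and fourth derivatives of norm at most $L$. Moreover $r=\sqrt{G/\rho}$, where $G^{1/3}\leq\rho\leq R$ and
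\[
f(a+w)\geq f(a)-L(\rho^4+|w|^4)\qquad\text{for }|w|\leq R .
\]
\end{lemma}

\begin{proof}
The bounds on $r$ are immediate.

A) Here $\mu=r^\nu$ and $\rho=r^{\nu-1}\geq1$. So $N(v)\geq\rho|v|$ once $M\geq L+1$. For large $M$ we have $Lt^\nu\leq\frac14+Mt$ for all $t\geq0$. Taking $t=|w|/r$ gives $L|w|^\nu\leq\frac14\mu+M\rho|w|\leq\frac14\mu+MN(w)$, which implies iii).

B) Let $T=\nabla^3f(a)$, $|v|=1$ and $0<t\leq R$. Apply Taylor's formula at $a$ with $w=\pm tv$, choosing the sign which makes the cubic term non-positive. Since $Gt\leq\rho^4+t^4$, we get
\[
\tfrac16t^3|T[v,v,v]|\leq\tfrac12t^2H_a[v,v]+3L(\rho^4+t^4).
\]
The choice $t=\rho$ shows that $H_a[v,v]\geq-12L\rho^2$. So $N(v)\geq\rho$ once $M\geq12L+1$. If $N(v)\leq R$, the choice $t=N(v)$ gives $|T[v,v,v]|\leq(3+36L)N(v)$. Otherwise $|T[v,v,v]|\leq L\leq LN(v)/R$. By homogeneity, $|T[v,v,v]|\leq C'N(v)|v|^2$ for all $v$, where $C'$ denotes constants depending only on $k,L,R$.

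Let $e_i$ be an orthonormal eigenbasis of $H_a$. The polarisation formula gives $|T[e_i,e_j,e_l]|\leq C'(N(e_i)+N(e_j)+N(e_l))$. This basis is also orthogonal for $N$, so $\sum_iN(e_i)|\langle v,e_i\rangle|\leq\sqrt kN(v)$. Expanding in the basis, we find $|T[w,u,v]|\leq C'\{w,u,v\}$.

For $x\in\Omega$ we have $\|\nabla^3f(x)-T\|\leq Lr\leq L\rho$, and hence $|\nabla^3f(x)[w,u,v]|\leq(C'+L)\{w,u,v\}$. Integration along a segment gives iii) as soon as $M\geq C'+L$ as well.
\end{proof}

\begin{proof}[Proof of 5) and 6) of Theorem \ref{TheoremMain}]
5) By boundedness and 1), $g_n\rightarrow0$. Take $q=k$, so that ii) is automatic, and $m=\lceil C_1\log(1/\varepsilon)\rceil+1$. There are $n_0$ and $M$, independent of $\varepsilon$, such that i) and Lemma \ref{LemmaRadius} A) apply at every $a=x_n$ with $n\geq n_0$. By Lemma \ref{LemmaBlock}, each copy of $E_{m,k}$ after time $n_0$ during which $|g_n|>\varepsilon$ lowers $f$ by at least $c_1m^{-k}\varepsilon^{(2+\nu)/(1+\nu)}$. As $f(x_n)$ is bounded, there are at most $Cm^k\varepsilon^{-(2+\nu)/(1+\nu)}$ such copies. Now use \eqref{Frequency}.

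6) Put $\Delta_n=f(x_n)-f(z)>0$. The first assertion is the argument of \cite{ama}. When $x_n$ is near $z$, concavity, \eqref{Descent} and \eqref{Loj} give
\[
\Delta_n^{1-\theta}-\Delta_{n+1}^{1-\theta}\geq(1-\theta)\Delta_n^{-\theta}(\Delta_n-\Delta_{n+1})\geq(1-\theta)\alpha c|x_{n+1}-x_n| .
\]
So once $x_n$ is close enough to $z$, the sequence stays near $z$, and its remaining length is at most $C\Delta_n^{1-\theta}$.

For the rate, take $q=d+1$. If $M$ is large, ii) holds for all $a$ near $z$: one interval covers the eigenvalues close to the positive eigenvalues of $H_z$, and at most $d$ further eigenvalues are positive. Let $a=x_n$, $G=|g_n|$ and $\Delta=\Delta_n$. For $n\geq n_0$ we have $\Delta\leq1$ and $G\leq1/2$, and Lemma \ref{LemmaRadius} applies with fixed $L,R$ as follows.

In case a) we use A), and $Gr=G^{(2+\nu)/(1+\nu)}$.

In case b) we use B) with $\rho=\max\{G^{1/3},\Delta^{1/4}\}$. This is allowed because $f(a+w)\geq f(z)\geq f(a)-\rho^4$. Then $Gr=\min\{G^{4/3},G^{3/2}\Delta^{-1/8}\}$.

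In case c) we use B) with $\rho=G^{1/3}$. This is allowed because $G|w|\leq\rho^4+|w|^4$. Then $Gr=G^{4/3}$.

In each case, $G\geq c\Delta^\theta$ gives $Gr\geq c'\Delta^{1+\gamma}$ for a constant $c'>0$.

Let $n(\varepsilon)$ be the first $n$ with $\Delta_n\leq\varepsilon$. For $n_0\leq n<n(\varepsilon)$ we have $|g_n|\geq c\varepsilon^\theta$. Hence there is $m\leq C\log(1/\varepsilon)$ such that Lemma \ref{LemmaBlock} applies to every copy of $E_{m,q}$ in this range of indices. Such a copy lowers $f$ by at least $c_1c'm^{-q}\Delta^{1+\gamma}$, where $\Delta=f(a)-f(z)\in(\varepsilon,1]$.

Consider the copies for which $b<\Delta\leq2b$, where $b=2^j\varepsilon$ and $j\geq0$. Apart from the first and the last, they lower $f$ by at most $b$ in total. So there are at most $2+Cm^qb^{-\gamma}\leq Cm^q\varepsilon^{-\gamma}$ of them. Only $O(\log(1/\varepsilon))$ values of $j$ occur. Thus at most $n_0+Cm^q\varepsilon^{-\gamma}\log(1/\varepsilon)$ copies are completed before time $n(\varepsilon)$. By \eqref{Frequency},
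\[
n(\varepsilon)\leq C\varepsilon^{-\gamma}\log^{3q+4}(1/\varepsilon),
\]
and $3q+4=3d+7$. Since $\Delta_n$ decreases, the proof is complete.
\end{proof}

{\bf Remarks.} For every real analytic $f$, the theorem says that either $|x_n|\rightarrow\infty$, or $x_n$ converges to a critical point $z$ with $f(x_n)-f(z)=o(n^{-2})$. At a local minimum the error is $o(n^{-8/3})$, and in case c) it is $o(n^{-3})$. By comparison, the classical bound $n^{-1/(2\theta-1)}$ approaches $n^{-1}$ as $\theta\rightarrow1$. The inequality in c) holds whenever $f$ is convex in some $C^1$ chart at $z$. By the splitting lemma, this includes all local minima of analytic functions with $d\leq1$.

For $\nu=1$, part 5) gives $\varepsilon^{-3/2}$ steps up to logarithms. The best exponent we know for GD with only the learning rates modified is $7/4$, due to He and Jiang \cite{he-jiang} and, up to logarithms, to Liu, Zeng and Zhang \cite{liu-zeng-zhang}. Their bounds are independent of the dimension, and ours is not. For $\nu=1$, the exponents in 5) and 6a) are those of cubic regularised Newton's method \cite{nesterov-polyak, zhou-wang-liang}. Here they are reached by moving along $-\nabla f$ only.

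The closest earlier results on degenerate minima are those of Davis, Drusvyatskiy and Jiang \cite{ddj}; see also \cite{dd}. They alternate short steps with long Polyak steps, and prove local, nearly linear convergence under fourth-order growth, when the Hessian has constant rank along the set of minimisers. This corresponds to $\theta=3/4$, and there their power of the logarithm is smaller than ours. Part 6) covers every $\theta$, needs no rank condition and no information on the minimal value, and keeps Armijo's condition at every step.

The nested pattern $W_m(\tau)$, and the idea of searching over unknown scales, come from \cite{bsls}, which treats sums of strongly convex functions on fixed orthogonal subspaces. Lemma \ref{LemmaBlock} shows that the pattern passes Armijo's test even when the Hessian is indefinite and its eigenspaces rotate. The interleaving in \eqref{Frequency} is in the spirit of the universal restart sequence of \cite{luby}.

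With $h(t)=\max\{\delta_0,t^{-2/3}\}$, each step taken before accuracy $\varepsilon$ is reached costs one gradient and $O(\log(1/\varepsilon))$ function values. We have not optimised the logarithmic factors, and we do not claim that enumerating all $\tau$ is efficient in practice.

We turn to lower bounds. Call an Armijo sequence \emph{gradual} if
\[
f(x_n-\beta^j\delta_ng_n)\leq f(x_n)\quad\text{for all integers $j\geq0$ with }\beta^j\delta_n\geq\delta_0 .
\]
This holds whenever a learning rate above $\delta_0$ is used only after the smaller ones have been accepted. So it holds for Backtracking GD, for the discrete construction in \cite{truong}, and for Multiscale Backtracking GD. No function $h$ is involved, and $\delta_n$ may be chosen with full knowledge of $f$.

\begin{theorem}\label{TheoremLower}
Let $\gamma$ be given by the formula in case a) or case c) of Theorem \ref{TheoremMain}, and suppose $\gamma>0$. Then there is a coercive function $f:\mathbb{R}^2\rightarrow[0,\infty)$, with $f(0)=0$ and no critical point other than $0$, such that:

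1) At $z=0$, the function $f$ satisfies \eqref{Loj} and the assumptions of that case.

2) There is a non-empty open set $U$ such that every gradual Armijo sequence starting in $U$ satisfies $\inf_nn^{1/\gamma}f(x_n)>0$.
\end{theorem}

\begin{proof}
Write $x=(u,v)$ and $p=1/(1-\theta)$. We take
\[
f=\omega|u|^p+|w|^s,
\]
with $\omega$, $s$, $w=w(u,v)$ and an auxiliary exponent $b$ as follows.

In case c) we have $p>4$. Put $\omega=1$, $s=2$, $b=(p-1)/3$ and $w=v-u^2$. This is a Rosenbrock valley; the version with $p=4$ is the motivating example of \cite{ddj}.

In case a) we have $p>2+\nu$. Put $s=2+\nu$ and $b=(p-1)/(1+\nu)$, and let $\omega\in(0,1]$ be chosen below. Take a smooth, compactly supported $\chi:\mathbb{R}\rightarrow[0,1]$ with $\chi=1$ on $[-2,2]$ and $|\chi'|\leq1/2$. Put $w(0,v)=v$ and
\[
w=v-|u|^b\chi(v/|u|^b)\sin(|u|^{1-b})\qquad(u\neq0).
\]
In both cases $s<p$, $1<b<p-1$ and $p-1+b=p(1+\gamma)$.

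1) In case c), $f$ is $C^4$, and it is convex in the coordinates $(u,w)$.

In case a), $w$ is smooth away from $0$, and equals $v$ outside a region $S=\{|v|\leq C|u|^b\}$. Near $0$ we have $\|\nabla^jw\|\leq C|u|^{b(1-j)}$ on $S$ for $0\leq j\leq3$, because $|u|^b\leq|u|$. Let $V=|w|^s-|v|^s$, which vanishes outside $S$. To a point $(u,v)\in S\setminus\{0\}$ near $0$, attach the disc of radius $|u|^b/2$ centred there. Rescaling by $|u|^b$ shows that on this disc $\|\nabla^jV\|\leq C|u|^{b(s-j)}$ for $j\leq2$, and that the $\nu$-H\"older constant of $\nabla^2V$ is at most $C$. In particular $V$ is $C^2$, with $\nabla^2V(0)=0$. If neither of two points $x,y$ near $0$ lies in a disc attached to the other, then $\|\nabla^2V\|\leq C|x-y|^\nu$ at both. Hence $V$ is $C^{2,\nu}$, and so is $f$.

In both cases $\partial_vw\geq1/2$ away from $0$, and $\partial_uw$ is bounded near $0$. Therefore $|w|^{s-1}\leq|\nabla f|$ everywhere, and $\omega|u|^{p-1}\leq C|\nabla f|$ near $0$. As $s<p$, this gives \eqref{Loj}. At a critical point we must have $w=0$, and then $u=v=0$. Coercivity is clear.

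2) Let $\Psi=2\omega|u|^p-f=\omega|u|^p-|w|^s$, and let $U=\{\Psi>0,\ f<f_*\}$ with $f_*>0$ small. This set is open and non-empty. Since $f(x_n)$ decreases, all $x_n=(u_n,v_n)$ are as close to $0$ as we wish. Call $n$ \emph{flat} if $\alpha|g_n|\leq2\omega p|u_n|^{p-1}$. For flat $n$ we have $u_n\neq0$ and
\begin{equation}\label{Flat}
|w(x_n)|^{s-1}\leq(2p/\alpha)\,\omega|u_n|^{p-1}.
\end{equation}

We claim that, for suitable constants $K$, $\omega$ and $f_*$,
\begin{equation}\label{Blocked}
|x_{n+1}-x_n|\leq K|u_n|^b\qquad\text{for every flat }n .
\end{equation}
Suppose not. Put $\ell=|u_n|^b$ and $e=(e_1,e_2)=-g_n/|g_n|$. For some $j\geq0$ we have $\beta^j\delta_n|g_n|=\lambda\ell$ with $\beta K<\lambda\leq K$. Since $b<p-1$, for small $u_n$ we have $\beta^{j+2}\delta_n\geq\beta^3K\ell/|g_n|\geq\delta_0$. The sequence is gradual, so $f\leq f(x_n)$ at the four points
\[
x_n+t\ell e,\qquad t\in\{0,\beta^2\lambda,\beta\lambda,\lambda\}.
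\]
By convexity of $|u|^p$, at these points
\begin{equation}\label{Floor}
|w|^s\leq|w(x_n)|^s+\omega pK|u_n|^{p-1}\ell .
\end{equation}

In case c), take $K\geq1$. Here $|u_n|^{p-1}=\ell^3$, so \eqref{Flat} and \eqref{Floor} give $|w|\leq C\sqrt K\ell^2$ at the four points, with $C$ independent of $K$. On the other hand,
\[
w(x_n+t\ell e)=w(x_n)+t\ell(e_2-2u_ne_1)-t^2\ell^2e_1^2 .
\]
Interpolation at $t=0,\beta\lambda,\lambda$ gives $\lambda\ell|e_2-2u_ne_1|+\lambda^2\ell^2e_1^2\leq C\sqrt K\ell^2$. Hence $e_1^2\leq CK^{-3/2}$ and $|e_2|\leq2|u_n|+C\ell$. For large $K$ and small $f_*$, this contradicts $|e|=1$.

In case a), take $K=1/(b-1)$. Here $|u_n|^{p-1}=\ell^{s-1}$, so $|w|\leq C\omega^{1/s}\ell$ at the four points, with $C$ independent of $\omega$. The function $w$ does not involve $\omega$. So it suffices to find $\eta>0$ such that $|w|\leq\eta\ell$ cannot hold at four such points when $0<|u_n|<\eta$. We then choose $\omega$, and afterwards $f_*$, small enough.

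If there were no such $\eta$, we would have a sequence of these configurations with $u_n\rightarrow0$ and $w/\ell\rightarrow0$ at the four points. By symmetry assume $u_n>0$. At each of the four points $u/u_n\rightarrow1$ and $|v|\leq|w|+u^b$, so eventually $\chi(v/u^b)=1$. Also
\[
u^{1-b}=u_n^{1-b}-(b-1)te_1+o(1).
\]
Pass to a subsequence along which $\lambda$ and $e$ converge, $v_n/\ell\rightarrow Y$, and $u_n^{1-b}\rightarrow\psi$ modulo $2\pi$. In the limit,
\[
Y+te_2=\sin(\psi-(b-1)te_1)
\]
for four distinct $t\in[0,K]$. If $e_1=0$ this forces $e_2=0$, which is absurd. If $e_1\neq0$, two applications of Rolle's theorem show that the right side has two zeros in $[0,K]$. This is impossible, as the argument of the sine ranges over an interval of length at most $1$. So \eqref{Blocked} is proved.

Now put $\Psi_n=\Psi(x_n)$. Convexity of $|u|^p$ and \eqref{Descent} give
\[
\Psi_n-\Psi_{n+1}\leq\left(2\omega p|u_n|^{p-1}-\alpha|g_n|\right)|x_{n+1}-x_n| .
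\]
If $n$ is not flat, then $\Psi_{n+1}\geq\Psi_n$. If $n$ is flat, then \eqref{Flat} and $(p-1)s/(s-1)>p$ give $\Psi_n\geq\frac12\omega|u_n|^p$ for small $f_*$. So \eqref{Blocked} yields $\Psi_n-\Psi_{n+1}\leq C\Psi_n^{1+\gamma}$.

Note that $\Psi_n\leq f_*$ and $\gamma<1$, and choose $f_*$ with $Cf_*^\gamma\leq1/2$. By induction, $\Psi_n>0$ and $\Psi_{n+1}^{-\gamma}\leq\Psi_n^{-\gamma}+2C$ for all $n$. Therefore $f(x_n)\geq\Psi_n\geq(\Psi_1^{-\gamma}+2Cn)^{-1/\gamma}$.
\end{proof}

The last result shows that the ceilings cannot simply be dropped. Without them the classical exponent remains, even for a convex polynomial.

\begin{theorem}\label{TheoremGreedy}
Let $f(u,v)=u^p+\frac\lambda2v^2$, where $p\geq4$ is even, $\lambda\geq2/\delta_0$ and $1/\lambda\notin\Gamma$. Thus \eqref{Loj} holds at $0$ with $\theta=1-1/p$. Run the discrete construction of \cite{truong}, that is, take $t_n=\infty$ for all $n$, with any $h\geq\delta_0$. For a non-empty open set of initial points, the learning rates are bounded and $\inf_nn^{1/(2\theta-1)}f(x_n)>0$.
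\end{theorem}

\begin{proof}
For $u\neq0$ let $r=|\partial_vf/\partial_uf|$. Put
\[
c=\inf_{\delta\in\Gamma}|1-\delta\lambda|\in(0,1),\qquad r_*=\sqrt{\frac{1-\alpha}{\delta_0\lambda}},\qquad D=\frac2\lambda\left(1+\frac1{c^2r_*^2}\right)\geq\delta_0 .
\]
We show that the open set $U=\{0<Dp^2u^{p-2}<1-\alpha,\ r>cr_*\}$ is invariant.

Let $x_n\in U$ and $r_n=r(x_n)$. Armijo's condition and convexity of $u^p$ give $\frac12\delta_n\lambda(\partial_vf(x_n))^2\leq|g_n|^2$, and so $\delta_n\leq D$. Hence $u_{n+1}=u_n(1-\delta_npu_n^{p-2})$ lies strictly between $0$ and $u_n$, and $r_{n+1}\geq|1-\delta_n\lambda|r_n$.

If $r_n>r_*$, it follows that $r_{n+1}>cr_*$. If $r_n\leq r_*$, Taylor's formula gives
\[
f(x_n-\delta_0g_n)-f(x_n)\leq\left(-1+\tfrac12\delta_0(\lambda r_n^2+p^2u_n^{p-2})\right)\delta_0|g_n|^2\leq-\alpha\delta_0|g_n|^2 .
\]
Then $\delta_n\geq\delta_0\geq2/\lambda$, and $r_{n+1}\geq r_n$. In both cases $x_{n+1}\in U$.

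So $\delta_n\leq D$ for all $n$, and $u_n^{-(p-2)}$ grows at most linearly in $n$. The result follows from $f(x_n)\geq u_n^p$ and $p/(p-2)=1/(2\theta-1)$.
\end{proof}

Two questions are left open. First, the example for case c) in Theorem \ref{TheoremLower} has a minimum at $0$. So for gradual sequences, $\theta=3/4$ is exactly the threshold for a polylogarithmic number of steps at local minima of $C^4$ functions. For larger $\theta$, however, we only know that the best exponent in case b) lies between $\frac13(4\theta-3)$ and $\frac38(4\theta-3)$. Second, Theorem \ref{TheoremLower} says nothing about Armijo sequences which are not gradual.

\end{document}
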